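\documentclass{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assmp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\uu}{\mathrm{u}}
\newcommand{\dy}{\mathbf{d_y}}
\newcommand{\rc}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\sn}{\operatorname{span}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}

\begin{document}

\title{\textbf{A Short Proof of the Regret Bound for Online Model Updates with Convex Losses in Networked Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
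\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of the $O(\sqrt{T})$ regret bound of Khatana, Chang, and Wang for online model updates in networked systems. The proof applies one inequality twice: at the origin it confines the iterates, and at the best parameter in hindsight it bounds the regret. We assume bounded data, models that are Lipschitz jointly in the input and the parameter, convex losses, and a non-empty set of minimizers that is bounded up to directions on which no loss depends. The original proof uses all of these conditions. It requires the last one in a stronger form, which its weight matrix makes impossible to satisfy. It also treats convexity of the losses as a consequence of convexity of the models, whereas we show that convex models alone permit linear regret.
\\[1ex]
\textit{keywords}: Model identification, online gradient descent, regret, unbounded domains, networked systems.
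\end{abstract}

\section{Introduction}\label{sec:intro}
A predictive controller needs a model that keeps agreeing with the system it controls. For a network of sub-systems, Khatana, Chang, and Wang~\cite{kcw} propose to maintain such a model by taking one gradient step per measurement. If $f_t$ is the squared mismatch at time $t$ and $\x(t)$ is the current estimate, the quality of the updates is measured by the regret
\begin{align}\label{eq:regret}
\rc_T := \sum_{t=1}^T f_t(\x(t)) - \inf_{\x} \sum_{t=1}^T f_t(\x).
\end{align}
Their main result~\cite[Theorem~1]{kcw} is that the step-sizes $c_1/\sqrt{t}$, with any $c_1>0$, give an upper bound of order $\sqrt{T}$ on $\rc_T$.

The difficulty is that the algorithm has no projection step and the losses can grow quadratically. Hence neither the iterates nor the gradients are bounded in advance, and the best parameter in hindsight moves with $T$. The current article shows that the inequality which yields the regret bound also supplies the required control of the iterates.

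\subsection{Literature Review}
For convex losses with bounded gradients on a bounded domain, the $O(\sqrt{T})$ bound is due to Zinkevich~\cite{zinkevich}, and our final summation is his. On an unbounded domain the same step-sizes can produce super-linear regret~\cite{orabona}. Modified algorithms avoid this~\cite{fang,jacobsen}, but their guarantees concern different update rules.

The closest work is~\cite{kcw} itself, which builds on the linear identification scheme of~\cite{chang}. We know of no other proof of its regret bound. Before Zinkevich's summation, it bounds the gradients along the trajectory~\cite[Lemma~2]{kcw} through three claims: the sub-level sets are bounded, a sufficiently small step decreases the current loss, and the residuals stay bounded. The second claim concerns a different function at each step, so it does not by itself give constants independent of $T$, and it does not cover every $c_1>0$.

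Our remaining ingredients are also known. That gradient iterates stay bounded when distant steps point inward is the confinement principle of Bottou~\cite{bottou}. Versions of it appear in bandit optimization~\cite{tatarenko}, for dissipative objectives~\cite{wang}, and for restorative losses~\cite{angelopoulos}. Bounding the squared gradient by the loss is the self-bounding technique of~\cite{cesa,srebro}. That a convex function with a non-empty bounded set of minimizers has bounded sub-level sets is classical~\cite[Corollary~8.7.1]{rockafellar} and underlies the first claim in~\cite{kcw}. We prove everything that we use.

This article contributes the following:
\begin{enumerate}
\item We prove the regret bound for every $c_1>0$ and every initial point under Assumptions~\ref{as:data}--\ref{as:min} (bounded data, jointly Lipschitz models, convex losses, and minimizers bounded up to flat directions). The Taylor expansion, the comparison of residuals along the trajectory, and the Jacobian estimate of~\cite{kcw} are replaced by one extra use of the basic inequality~\eqref{eq:key}.
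\item We show that the bound fails if convexity is required only of the models, or Lipschitz continuity only in the parameter.
\item For weight matrices without a zero row, we show that the assumption on the minimizers follows from the other two.
\end{enumerate}
We stress that Theorem~1 of~\cite{kcw}, read word for word, holds vacuously, because two of its assumptions contradict each other. We prove the non-vacuous statement, with no hypothesis beyond those used in the original proof. We make no claim for arbitrary non-linear convex models, for which that statement is false.

Sections~\ref{sec:framework} and~\ref{sec:problem} describe the model and the assumptions. Section~\ref{sec:alg} contains the whole proof. Section~\ref{sec:scope}, on which the proof does not depend, examines the assumptions, and Section~\ref{sec:conclusion} concludes.

\subsection{Definitions and Notation}
We write $\|\cdot\|$ for the Euclidean norm, $[a;b]$ for vertical concatenation, $\otimes$ for the Kronecker product, $\mathbf{I}_n$ for the identity matrix, and $1_n$ for the vector of ones. Where a convex function $f$ is not differentiable, $\nabla f$ may be any subgradient. A set is \emph{bounded modulo} a subspace $\K$ if its orthogonal projection onto $\K^\perp$ is bounded.

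\section{Networked System Framework}\label{sec:framework}
We adopt the setting of~\cite{kcw}. At time $t=1,2,\dots$, each of $N$ sub-systems applies an input $\uu_i(t)$, and all of them receive a measurement $\widehat{y}(t)\in\R^{\dy}$. Sub-system $i$ holds a model $\phi_i(\uu_i,\theta_i)\in\R^{\dy}$ with parameter $\theta_i$, and the network predicts the measurement by the average of these models. In~\cite{kcw} the prediction is taken to be exact for some $\theta^\star$, that is,
\begin{align}\label{eq:exact}
\widehat{y}(t)=\frac1N\sum_{i=1}^N\phi_i(\uu_i(t),\theta_i^\star)\quad\text{for all } t.
\end{align}
Our proof does not need~\eqref{eq:exact}. It treats one data sequence at a time, so the inputs may be generated in closed loop.

\section{Model Update Problem and the Assumptions}\label{sec:problem}
Let $\uu$, $\theta$, and $\Phi(\uu,\theta)$ stack the $\uu_i$, the $\theta_i$, and the $\phi_i(\uu_i,\theta_i)$. Given a weight matrix $\p\in\R^{N\times N}$, put $\widehat{\p}:=\p\otimes\mathbf{I}_{\dy}$ and $\widehat{\yb}(t):=1_N\otimes\widehat{y}(t)$. The decision variable is $\x=[\theta;w]$, where $w\in\R^{N\dy}$ is auxiliary. The residuals and the losses are
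\begin{align}
\zb_t(\x)&:=\Phi(\uu(t),\theta)-\widehat{\yb}(t)-\widehat{\p}w,\label{eq:residual}\\
f_t(\x)&:=\frac{\|\zb_t(\x)\|^2}{2N^2},\qquad F_T:=\sum_{t=1}^T f_t.\nonumber
\end{align}
The \emph{flat directions} form the subspace
\begin{align*}
\K:=\{\vv \mid f_t(\x+s\vv)=f_t(\x)\ \text{for all } \x,\ s\in\R,\ t\geq1\}.
\end{align*}

\begin{assmp}\label{as:data}
The sequences $\uu(t)$ and $\widehat{y}(t)$ are bounded.
\end{assmp}

\begin{assmp}\label{as:model}
Each $\phi_i$ is Lipschitz in $(\uu_i,\theta_i)$, and each $f_t$ is convex.
\end{assmp}

\begin{assmp}\label{as:min}
For at least one horizon $m$, the set $\argmin F_m$ is non-empty and bounded modulo $\K$.
\end{assmp}

\noindent These conditions relate to those of~\cite{kcw} as follows.
\begin{itemize}
\item[(i)] Bounded data and joint Lipschitz continuity are the form in which \cite[Assumptions~1 and~2]{kcw} are applied in~\cite[Lemma~2, Claim~3]{kcw}.
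\item[(ii)] Convexity of $f_t$ is invoked in the original proof~\cite[eq.~(17)]{kcw}, where it is regarded as following from convexity of the $\phi_i$. It does not follow (Section~\ref{sec:ex1}), so we state it explicitly. We do not need the $\phi_i$ to be convex.
\item[(iii)] In \cite[Assumptions~3 and~4]{kcw} it is required that $\nul\{\p\}=\sn\{1_N\}$ and that $\argmin F_T$ be non-empty and bounded. The first requirement puts every vector $[0;1_N\otimes a]$, $a\in\R^{\dy}$, in $\K$, so the second cannot hold. Assumption~\ref{as:min} weakens the second requirement to remove this conflict. We place no condition on $\p$.
\end{itemize}

\section{Regret of the Online Model Update Algorithm}\label{sec:alg}
Algorithm~\ref{alg:ogd} is the update rule of~\cite{kcw}.

\begin{algorithm}[ht]
\SetKwBlock{Loop}{For $t=1,2,\dots$}{}
\Loop{
- Observe $\uu(t)$ and $\widehat{y}(t)$\\
- $\x(t+1)=\x(t)-\eta_t\nabla f_t(\x(t))$
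}
\caption{Online Model Update~\cite{kcw}}
\label{alg:ogd}
\end{algorithm}

The gradients are orthogonal to $\K$ and are unchanged by shifts along $\K$. Projecting the iterates onto $\X:=\K^\perp$ therefore preserves both the recursion and the regret, and in this section we work in $\X$. Lemma~\ref{lem:loss} records three properties of the losses, none of which involves the algorithm.

\begin{lemma}\longthmtitle{Growth of the losses}\label{lem:loss}
Under Assumptions~\ref{as:data}--\ref{as:min}, there are constants $L,b,r>0$ such that, for all $t\geq1$ and $\x\in\X$,
\begin{gather}
f_t(\x)\leq(\sqrt{b}+L\|\x\|)^2,\label{eq:upper}\\
\|\nabla f_t(\x)\|^2\leq4L^2f_t(\x),\label{eq:self}\\
f_t(\x)\leq2b\ \Longrightarrow\ \|\x\|\leq r.\label{eq:level}
\end{gather}
\end{lemma}
\begin{proof}
The residual~\eqref{eq:residual} is a Lipschitz function of $\x$ and the data, and the data are bounded. So there are $L,B>0$ such that each $\rho_t:=\sqrt{f_t}$ is $L$-Lipschitz and $|\rho_t-\rho_s|\leq B$ everywhere, for all $s,t$. This gives~\eqref{eq:upper} with $\sqrt{b}:=\rho_1(0)+B$. It also gives~\eqref{eq:self}, since the slope of $\rho_t^2$ at $\x$ in any unit direction is at most $2L\rho_t(\x)$.

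For~\eqref{eq:level}, take a sphere in $\X$ centered at a minimizer $\bar{\x}$ of $F_m$, with radius $\beta$ so large that no minimizer lies on it. By compactness, $F_m\geq F_m(\bar{\x})+\varepsilon$ on the sphere for some $\varepsilon>0$. By convexity, $F_m(\x)\geq\varepsilon\|\x-\bar{\x}\|/\beta$ outside it. If $f_t(\x)\leq2b$ for some $t$, then $F_m(\x)\leq m(\sqrt{2b}+B)^2$, which bounds $\|\x\|$ independently of $t$.
\end{proof}

\begin{theorem}\longthmtitle{Regret bound}\label{thm:main}
Suppose that Assumptions~\ref{as:data}--\ref{as:min} hold, and run Algorithm~\ref{alg:ogd} from any $\x(1)$ with $\eta_t=c_1/\sqrt{t}$, where $c_1>0$ is arbitrary. Then every $F_T$ has a minimizer, and there is a constant $C>0$, independent of $T$, such that
\begin{align*}
\rc_T\leq C\sqrt{T}\quad\text{for all } T\geq1.
\end{align*}
In particular, $\rc_T\leq\frac{\delta_1\sqrt{T}}{2}-\frac{\delta_2}{2}$ with $\delta_1=2C+2$ and $\delta_2=2$, and $\limsup_{T\to\infty}\rc_T/T\leq0$.
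\end{theorem}
\begin{proof}
Write $\ell_t:=f_t(\x(t))$. Expanding the square, and using convexity and~\eqref{eq:self}, we get for every $\vv\in\X$
\begin{align}
\|\x(t+1)-\vv\|^2&\leq\|\x(t)-\vv\|^2\nonumber\\
&\quad-2\eta_t\big(\ell_t-f_t(\vv)\big)+4L^2\eta_t^2\ell_t.\label{eq:key}
\end{align}

First take $\vv=0$, for which $f_t(0)\leq b$. For all but finitely many $t$ we have $4L^2\eta_t\leq1$, and then
\begin{align*}
\|\x(t+1)\|^2&\leq\|\x(t)\|^2+\eta_t(2b-\ell_t)\\
&\leq\max\{\|\x(t)\|^2,\ r^2+2bc_1\},
\end{align*}
because either $\ell_t>2b$ or, by~\eqref{eq:level}, $\|\x(t)\|\leq r$. Hence there is a finite $D\geq r$ with $\|\x(t)\|\leq D$ for all $t$, and~\eqref{eq:upper} gives $\ell_t\leq G:=(\sqrt{b}+LD)^2$.

Any $\x\in\X$ with $F_T(\x)\leq F_T(0)$ has $f_t(\x)\leq b$ for some $t$, so $\|\x\|\leq r$. Thus $F_T$ attains its minimum at some $\x^\star$ in this ball, and $d_t:=\|\x(t)-\x^\star\|\leq2D$. Now take $\vv=\x^\star$ in~\eqref{eq:key}, divide by $2\eta_t$, and sum:
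\begin{align*}
\rc_T&\leq\frac{1}{2c_1}\sum_{t=1}^T\sqrt{t}\,(d_t^2-d_{t+1}^2)+2L^2G\sum_{t=1}^T\frac{c_1}{\sqrt{t}}\\
&\leq\frac{1}{2c_1}\sum_{t=1}^T(\sqrt{t}-\sqrt{t-1})\,d_t^2+4c_1L^2G\sqrt{T}\\
&\leq\Big(\frac{2D^2}{c_1}+4c_1L^2G\Big)\sqrt{T}.\qedhere
\end{align*}
\end{proof}

The conclusion of~\cite[Theorem~1]{kcw} is printed with an equality sign, but its proof derives an upper bound, and we read both the bound and the limit statement in that sense. Equality cannot hold in general, since a run started at a common minimizer of differentiable losses has $\rc_T=0$ for every $T$.

For differentiable models, the distributed implementation~\cite[Algorithm~2]{kcw} is Algorithm~\ref{alg:ogd} with $c_1$ replaced by $N^2c_1$. Theorem~\ref{thm:main} covers it as well.

\section{Examples and the Scope of the Assumptions}\label{sec:scope}
We first show that neither half of Assumption~\ref{as:model} admits the obvious weakening. Both examples have $N=2$, scalar parameters, and $\widehat{y}(t)=1$. Both satisfy~\eqref{eq:exact}, Assumptions~\ref{as:data} and~\ref{as:min}, and $\nul\{\p\}=\sn\{1_2\}$.

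\subsection{Convex Models with Non-Convex Losses}\label{sec:ex1}
Let $\p$ be the Laplacian of a single edge, let the inputs be zero, and let $\phi_i(\uu_i,\theta_i)=\psi(\theta_i)$, where
\begin{align*}
\psi(s):=\sqrt{1+\max\{|s|-1,0\}^2}-1.
\end{align*}
These models are convex, continuously differentiable, and $1$-Lipschitz, and~\eqref{eq:exact} holds with $\theta_i^\star=1+\sqrt3$. With $\omega:=w_1-w_2$,
\begin{align*}
8f_t(\x)=(\psi(\theta_1)-1-\omega)^2+(\psi(\theta_2)-1+\omega)^2.
\end{align*}
The minimum is zero. Every minimizer has $\psi(\theta_1)+\psi(\theta_2)=2$ and $|\omega|\leq1$, so the minimizers are bounded up to a common shift of $w_1$ and $w_2$.

Both $\psi$ and $\psi'$ vanish on $[-1,1]$. If $\theta(1)\in[-1,1]^2$, then $\theta$ never moves and $f_t(\x(t))=(1+\omega(t)^2)/4$. Hence $\rc_T\geq T/4$ for any step-sizes.

\subsection{Models that Are Lipschitz Only in the Parameter}\label{sec:ex2}
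Let $\p=\left[\begin{smallmatrix}0&0\\-1&1\end{smallmatrix}\right]$, $\phi_1=\uu_1\theta_1$, $\phi_2=\theta_2$, and $\uu(t)=[t^{-1/3};0]$. Along these inputs both models are $1$-Lipschitz in the parameter, and~\eqref{eq:exact} holds with $\theta^\star=[0;2]$. The losses
\begin{align*}
8f_t(\x)=(t^{-1/3}\theta_1-1)^2+(\theta_2-1+w_1-w_2)^2
\end{align*}
are convex, and each $\argmin F_T$ is a translate of $\K$.

Start from $\theta=[0;1]$ and $w=0$, with $c_1\leq4$. The second square stays zero, and $a_t:=t^{-1/3}\theta_1(t)$ satisfies
\begin{align*}
\theta_1(t+1)-\theta_1(t)=\tfrac{c_1}{4}\,t^{-5/6}(1-a_t).
\end{align*}
By induction $a_t\in[0,1]$, so $\theta_1(t)\leq6t^{1/6}$ and $a_t\to0$. The algorithm therefore accumulates the loss $T/8+o(T)$, whereas
\begin{align*}
\min F_T=\frac18\bigg(T-\frac{\big(\sum_{t\leq T}t^{-1/3}\big)^2}{\sum_{t\leq T}t^{-2/3}}\bigg)=\frac{T}{32}+o(T).
\end{align*}
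Thus $\rc_T=3T/32+o(T)$.

\subsection{Weight Matrices without a Zero Row}
The next result applies, for instance, to the Laplacian of any connected graph with $N\geq2$ nodes.

\begin{lemma}\longthmtitle{Structure of convex losses}\label{lem:affine}
Suppose that Assumption~\ref{as:model} holds and that no row of $\p$ is zero. Then $\zb_t(\x)=\mathbf{M}\x-q_t$ for some vectors $q_t$ and a matrix $\mathbf{M}$ independent of $t$, and Assumption~\ref{as:min} holds.
\end{lemma}
\begin{proof}
Fix $t$ and $w$. For $s\neq0$, the function
\begin{align*}
\theta\mapsto\frac{\|\zb_t([\theta;sw])\|^2-s^2\|\widehat{\p}w\|^2}{2|s|}
\end{align*}
is convex, and it tends to $\mp(\Phi(\uu(t),\theta)-\widehat{\yb}(t))^\top\widehat{\p}w$ as $s\to\pm\infty$. Both limits are convex, so $\Phi(\uu(t),\theta)^\top\widehat{\p}w$ is affine in $\theta$. Since row $i$ of $\p$ is non-zero, the $i$th block of $\widehat{\p}w$ can be any vector. Varying $\theta_i$ alone then shows that $\phi_i(\uu_i(t),\cdot)$ is affine.

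By Lipschitz continuity, this map differs from $\phi_i(\uu_i(1),\cdot)$ by a bounded affine map, that is, by a constant. This gives the form of $\zb_t$. The least-squares solutions $\argmin F_1$ form a translate of $\nul\{\mathbf{M}\}\subseteq\K$, so Assumption~\ref{as:min} holds with $m=1$.
\end{proof}

For such weight matrices, Theorem~\ref{thm:main} needs only Assumptions~\ref{as:data} and~\ref{as:model}. The lemma also shows a limitation that our proof shares with the original one: for these matrices, convexity of the losses allows models that are non-linear in the input, but not in the parameter.

\section{Conclusion}\label{sec:conclusion}
We proved the $O(\sqrt{T})$ regret bound of~\cite{kcw} by using one inequality at two comparison points. The result holds for bounded data, jointly Lipschitz models, convex losses, and minimizers that are bounded up to flat directions, with any initial point and any step-size constant. The examples show that extending it to general convex models, or to models bilinear in the input and the parameter, requires additional hypotheses. A persistent excitation condition is a natural candidate in the bilinear case.

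\begin{thebibliography}{99}

\bibitem{kcw}
V.~Khatana, C.-Y. Chang, and W.~Wang, ``Adaptive online model update algorithm for predictive control in networked systems,'' arXiv:2405.00637, 2024.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. 20th Int. Conf. Machine Learning}, 2003, pp. 928--936.

\bibitem{orabona}
F.~Orabona and D.~P\'al, ``Scale-free online learning,'' \emph{Theoretical Computer Science}, vol. 716, pp. 50--69, 2018.

\bibitem{fang}
H.~Fang, N.~J.~A. Harvey, V.~S. Portella, and M.~P. Friedlander, ``Online mirror descent and dual averaging: Keeping pace in the dynamic case,'' arXiv:2006.02585, 2020.

\bibitem{jacobsen}
A.~Jacobsen and A.~Cutkosky, ``Unconstrained online learning with unbounded losses,'' arXiv:2306.04923, 2023.

\bibitem{chang}
C.-Y. Chang, ``A privacy preserving distributed model identification algorithm for power distribution systems,'' arXiv:2304.03172, 2023.

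\bibitem{bottou}
L.~Bottou, ``Online algorithms and stochastic approximations,'' in \emph{Online Learning and Neural Networks}, D.~Saad, Ed. Cambridge University Press, 1998.

\bibitem{tatarenko}
T.~Tatarenko and M.~Kamgarpour, ``Minimizing regret of bandit online optimization in unconstrained action spaces,'' arXiv:1806.05069, 2018.

\bibitem{wang}
X.~Wang and M.~Johansson, ``On uniform boundedness properties of SGD and its momentum variants,'' arXiv:2201.10245, 2022.

\bibitem{angelopoulos}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani, ``Gradient equilibrium in online learning: Theory and applications,'' arXiv:2501.08330, 2025.

\bibitem{cesa}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth, ``Worst-case quadratic loss bounds for prediction using linear functions and gradient descent,'' \emph{IEEE Trans. Neural Networks}, vol.~7, no.~3, pp. 604--619, 1996.

\bibitem{srebro}
N.~Srebro, K.~Sridharan, and A.~Tewari, ``Optimistic rates for learning with a smooth loss,'' arXiv:1009.3896, 2010.

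\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
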